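# Sharp Measurement Limits of Learned Diffusion Priors under Pixel and Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models serve as priors for inpainting and Fourier imaging, where $m$ of the $d$ coefficients of a signal are observed. For bounded coefficients and a prior of entropy $k$, Bayesian estimation achieves mean squared error $O(k/m)$. We ask whether this rate can be reached efficiently when the prior is available only through a learned score, and show that it cannot. For $m\ll d$ and $\log d\ll k\ll d$, the minimax error is $(1+o(1))\min\{1,4kd/(\pi m^2)\}$, so recovery begins at $m\sim2\sqrt{kd/\pi}$. One evaluation of the score attains this error. It cannot be improved with $e^{o(k)}$ evaluations, even at score error $e^{-o(k)}$. We also find the corresponding threshold for variable-density and adaptive sampling. Finally, we show that $O(k)$ measurements suffice again when the score error is $e^{-O(k\log d)}$.

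## I. INTRODUCTION

A diffusion model is trained to remove Gaussian noise, and is then reused to reconstruct signals from other kinds of measurements. Two central examples are inpainting and magnetic resonance imaging. Both observe a subset of the coefficients of a signal in a fixed orthonormal basis.

The statistical theory supports this practice. For an arbitrary prior, posterior sampling succeeds once the number of measurements is proportional to the logarithm of a covering number. This holds for Gaussian measurements [1] and, up to a coherence factor, for subsampled orthogonal transforms [2], [3]. However, these results assume that the posterior can be sampled. Training provides much less: a denoiser that is accurate on average when its input is a signal plus white Gaussian noise.

This leaves a basic question. For randomly sampled pixels or Fourier coefficients, how many measurements does an efficient algorithm need when it is given only such a denoiser? We answer it in the score-oracle model, including the leading constant.

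### A. Contribution

- We give an estimator that calls the denoiser once and has error at most $4kd/(\pi m^2)$, up to approximation terms. It needs no regularity of the prior or the denoiser.
- We prove a matching lower bound for all estimators that make $e^{o(k)}$ calls. Efficient recovery therefore needs the geometric mean of $d$ and the statistically sufficient number of measurements.
- For coefficients of unequal size, we give an explicit threshold below which no sampling design, adaptive or not, makes the prior useful in the worst case. A constant multiple of this threshold gives small error.
- We show that a straight-through iteration reaches the statistical rate when the score is extremely accurate. The accuracy range in the lower bound is thus optimal up to a factor $\log d$ in the exponent.

## II. RELATED WORK

### A. Efficient Recovery with Diffusion Priors.

Gupta et al. [4] showed that posterior sampling is hard under a cryptographic assumption, using a fixed projection tailored to the prior. Efficient algorithms are known for log-concave priors, and for locally log-concave priors with a warm start [5]. Lee, Xu, and Chi [6] reach near-optimal measurement counts for a Bernoulli–Gaussian prior, including under subsampled incoherent bases. To our knowledge, the measurement complexity of efficient recovery was not known for general priors under random subsampling.

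### B. Reduction to Denoising.

For Gaussian matrices, approximate message passing reduces recovery to denoising at a signal-to-noise ratio proportional to $m$ [7], [8]. This is rigorous for Lipschitz denoisers [9]. Under variable-density Fourier sampling the effective noise is not white, which has led to methods with specially adapted denoisers [10], [11]. These works do not determine what can be guaranteed with an unmodified white-noise denoiser.

### C. Oracle Lower Bounds and Channel Simulation.

Xun and Price [12] prove query lower bounds for unconditional sampling. They hide a finitely supported prior behind a null score, and we use the same device at high noise. Its analysis is a soft-covering argument [13]. Our upper bound uses Doeblin's minorization, which represents a channel as a randomized function of an erasure channel [14]. What connects the two bounds here is a sign test that certifies that this simulation cannot be improved.

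## III. PROBLEM SETUP

### A. Notation.

Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\operatorname{sign}(0)=1$. We write $\phi$ and $\Phi$ for the density and distribution function of $\mathcal N(0,1)$, and set
$$p(a)=2\Phi(a)-1,\qquad a\ge0.$$
This function is increasing and concave. It satisfies $p(a)\le a\sqrt{2/\pi}$, with ratio tending to one as $a\to0$. The letter $C$ denotes absolute constants. Limits are taken as $d\to\infty$, and $f\ll g$ means $f=o(g)$.

### B. Data Model.

Let $x\in\mathbb R^d$ be the coefficient vector of the signal in a known orthonormal basis, such as the pixel, real Fourier, or Hadamard basis. White Gaussian noise and squared error are rotation invariant, so we work with $x$ directly.

We assume $x\in\Omega=\prod_i[-B_i,B_i]$ for a known *envelope* with $\sum_iB_i^2=d$ and $B_i\ge1/d$. The *flat* envelope is $B_i\equiv1$. We write $\|u\|_B=\max_i|u_i|/B_i$.

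**Definition III.1.** Let $1\le k\le d$ and $0\le\Delta\le1$. A prior $\mu$ on $\Omega$ belongs to $\mathcal P(k,\Delta)$ if $x\sim\mu$ can be coupled with a variable $U$ such that
$$I(x;U)\le k,\qquad \mathbb E\|x-\mathbb E[x\mid U]\|^2\le\Delta d.$$

Every prior of entropy at most $k$ lies in $\mathcal P(k,0)$. If $K$ balls of radius $\eta$ cover all but a fraction $\beta$ of the mass, then the ball index satisfies these conditions with $k=\log(K+1)$ and $\Delta=\eta^2/d+\beta$.

### C. Sampling Design.

The estimator observes a set $S\subset[d]$ and the values $(x_i)_{i\in S}$. An *independent design* includes each $i$ independently with probability $q_i$. The *uniform design* has $q_i=m/d$. In an *adaptive design* with budget $m$, the estimator reads at most $m$ coordinates of its choice at any time during its run.

### D. Learned Denoiser.

For $\theta>0$, let $z_\theta=\theta x+\sqrt\theta\,g$ with $g\sim\mathcal N(0,I_d)$. The exact denoiser is
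$$D_\theta(z)=\mathbb E[x\mid z_\theta=z]=\frac{\int x\,e^{\langle z,x\rangle-\theta\|x\|^2/2}\,\mu(dx)}{\int e^{\langle z,x\rangle-\theta\|x\|^2/2}\,\mu(dx)}.$$
By Tweedie's formula, the score of $\mu*\mathcal N(0,I_d/\theta)$ at $z/\theta$ is $\theta D_\theta(z)-z$.

**Definition III.2.** A measurable family $\hat D=(\hat D_\theta)_{\theta>0}$ is *$\varepsilon$-accurate* if
$$(1+\theta^2)\,\mathbb E\|\hat D_\theta(z_\theta)-D_\theta(z_\theta)\|^2\le\varepsilon^2\quad\text{for all }\theta>0.$$

Both the denoiser and the score then have $L^2$ error at most $\varepsilon$ at every noise level.

### E. Recovery Metric.

An estimator knows all parameters but not $\mu$. It may evaluate $\hat D$ at $N$ adaptively chosen pairs $(\theta,z)$, and may use randomness and unlimited further computation. Its risk is
$$\mathcal R=\tfrac1d\,\mathbb E\|\hat x-x\|^2.$$
Its worst-case risk is the supremum over $\mu\in\mathcal P(k,\Delta)$ and $\varepsilon$-accurate $\hat D$. The output $\hat x=0$ has risk at most $1$. Clipping to $\Omega$ never increases the error, so we may assume that the normalized loss is at most $4$.

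## IV. RECOVERY WITH ONE CALL

We construct a query whose law is exactly the training law. Fix $\theta$, put $a_i=\sqrt\theta B_i$, and suppose $q_i\ge p(a_i)$. First discard observations at random, so that coordinate $i$ is retained with overall probability $p(a_i)$. Then draw $t_i$ independently from the density
$$
t\mapsto\begin{cases}
\dfrac{\phi(t-\sqrt\theta x_i)-\phi(|t|+a_i)}{p(a_i)}, & i\text{ retained},\\[2ex]
\dfrac{\phi(|t|+a_i)}{1-p(a_i)}, & \text{otherwise}.
\end{cases}\tag{1}
$$
Set $z=\sqrt\theta\,(t_1,\dots,t_d)$ and output $\hat D_\theta(z)$.

**Theorem IV.1.** For any independent design with $q_i\ge p(\sqrt\theta B_i)$ for all $i$, this estimator has worst-case risk at most
$$\Delta+\frac{2k}{\theta d}+\frac{\varepsilon^2}{d}.$$
It uses one call and $O(d)$ further operations in expectation.

The proof is in Appendix II. For the flat envelope and uniform design we may take $\theta=\frac\pi2(m/d)^2$. The simulated signal-to-noise ratio is quadratic in the sampling rate, and we next show that this loss is unavoidable.

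## V. LOWER BOUND CONSTRUCTION

### A. Random Codebook.

Fix $\gamma\in(0,1/5)$ and disjoint sets $A,A'\subset[d]$ with $\Sigma:=\sum_{i\in A}B_i^2\ge1$ and $\sum_{i\in A'}B_i^2\le\Delta d$. Define
$$h=\sum_{i\in A}p\Big(B_i\sqrt{2k/\Sigma}\Big),\qquad \ell=\frac{h^2}{|A|},\qquad \delta=e^{-\gamma^2\ell/22},\qquad\theta_0=(1-\gamma)^2\frac{2k}{\Sigma}.$$

Draw $K=\lfloor e^k\rfloor$ codewords $c_1,\dots,c_K$ independently and uniformly from $\mathcal Q=\prod_{i\in A}\{\pm B_i\}$. Under the prior, $x_A$ is a uniformly chosen codeword. The coordinates in $A'$ are independent and uniform on $\{\pm B_i\}$, and the rest are zero. Taking $U$ to be the codeword index shows that this prior lies in $\mathcal P(k,\Delta)$.

### B. Sign Test.

We say that $c\in\mathcal Q$ *passes* at $z$ if
$$\sum_{i\in A}\operatorname{sign}(c_i)\operatorname{sign}(z_i)\ge(1-2\gamma)h.\tag{2}$$
Outside $A$, let $\hat D$ be the exact denoiser, which does not depend on the codebook. On $A$, define it as follows.

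- If $\theta\le\theta_0$, return the null denoiser $D^0(z)=(B_i\tanh(B_iz_i))_{i\in A}$.
- If $\theta>\theta_0$, return the average of the passing codewords with weights proportional to $e^{\langle z_A,c_j\rangle}$. Return zero if none passes.

**Proposition V.1.** With probability at least $1-\sqrt\delta$ over the codebook, $\hat D$ is $\varepsilon$-accurate whenever $\varepsilon^2\ge Cd^6\sqrt\delta$.

By symmetry, we may take $x_A=c_1$ when averaging over the codebook. Let $\hat D^-$ be the same oracle with $c_1$ removed. Let $S^-$ be the set that the estimator observes when it is run with $\hat D^-$.

**Proposition V.2.** If $\varepsilon^2\ge Cd^6\sqrt\delta$, every estimator with $N$ calls has worst-case risk at least
$$\frac1d\,\mathbb E\!\!\sum_{i\in(A\cup A')\setminus S^-}\!\!B_i^2\;-\;4\Big(N\delta+\sqrt\delta+\mathbb P\big[|S^-\cap A|>(1-3\gamma)h\big]\Big).$$

Both proofs are in Appendix III. The point of (2) is that an observed coordinate contributes at most one to the sum, however large the estimator makes that entry of its query. A training input instead passes the test through a slight bias in all coordinates.

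## VI. RESULTS

### A. Uniform Sampling

Let $\mathcal R^\ast$ be the infimum of the worst-case risk over estimators, for the flat envelope and uniform design.

**Theorem VI.1.** Suppose that $m\ll d$, $\log d\ll k\ll d$, $1\le N\le e^{o(k)}$, and $e^{-o(k)}\le\varepsilon\le1$. Then, for any $\Delta\in[0,1]$,
$$\mathcal R^\ast=(1+o(1))\min\Big\{1,\ \Delta+\frac{4kd}{\pi m^2}\Big\}.$$

The proof is in Appendix IV. For $\Delta=0$, the zero estimator is asymptotically minimax until $m$ reaches $2\sqrt{kd/\pi}$. Beyond that point, one call is as good as subexponentially many.

### B. Variable-Density and Adaptive Sampling

For a general envelope, define
$$m_c=\sum_{i=1}^dp\Big(B_i\sqrt{2k/d}\Big).$$

**Theorem VI.2.**

(a) For every $\alpha\ge1$, the design $q_i=p(\alpha B_i\sqrt{2k/d})$ takes at most $\alpha m_c$ measurements in expectation. With this design, one call gives worst-case risk at most $\Delta+\alpha^{-2}+\varepsilon^2/d$.

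(b) Suppose that $\ell:=m_c^2/d\gg\log d$, $N\le e^{o(\ell)}$, $\varepsilon\ge e^{-o(\ell)}$, and $\limsup m/m_c<1$. Then every estimator with adaptive budget $m$ has worst-case risk at least
$$\min_{|S|\le m}\frac1d\sum_{i\notin S}B_i^2-o(1).$$

The proof is in Appendix IV. The bound in (b) is attained without the prior, by reading the $m$ coefficients with the largest envelope and setting the others to zero.

For example, a two-dimensional spectrum with amplitude $1/|f|$ corresponds to $B_i^2\propto1/i$. Let $k=d^\beta$ with $0<\beta<1$. Then $m_c\sim4\sqrt{kd/(\pi\log d)}$, and below this threshold the risk is at least $(1-\beta)/2-o(1)$.

### C. Dependence on Score Accuracy

The loss above is caused by score error. To see this, define
$$\Lambda(w)=\log\int e^{\langle w,x\rangle}\mu(dx),\qquad\psi(w)=\nabla\Lambda(w)=\lim_{\theta\to0}D_\theta(w).$$
Let $i_1,i_2,\dots$ be independent indices with $\mathbb P[i_t=i]=B_i^2/d$. Starting from $w^1=0$, iterate
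$$\hat x^t\approx\psi(w^t),\qquad w^{t+1}=w^t+\frac{x_{i_t}-\hat x^t_{i_t}}{B_{i_t}^2}\,e_{i_t},\tag{3}$$
and output $T^{-1}\sum_{t\le T}\hat x^t$.

This is the straight-through update [15], in the one-pass form studied for quantized regression in [16], with $\psi$ in place of the quantizer. We analyze it by the potential argument for exponentiated gradient [17]. The points $w^t$ lie far from the training distribution, so we compute $\hat x^t$ by extrapolating from queries that lie close to it.

**Theorem VI.3.** Let $d$ be sufficiently large, let $T$ be an integer with $2\le2T\le m\le d$, and let $\varepsilon\le d^{-140T}$. Consider an independent design with $q_i\ge1-e^{-mB_i^2/d}$. There is an estimator with $O(T^2)$ calls and $\operatorname{poly}(d)$ real arithmetic operations whose worst-case risk is at most
$$4\Delta+\frac{4k+10}{T}.$$

The proof is in Appendix V. The condition on the design can be met with at most $m$ expected measurements. It holds for the uniform design when the envelope is flat.

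For $\Delta=0$, an exact score therefore gives risk $O(k/m)$. This order is optimal in the flat, uniform case with $k\le m\le d/2$. Indeed, copy each of $\lfloor k\rfloor$ independent signs onto its own block of $\lfloor d/m\rfloor$ coordinates. Each block is missed with probability at least $1/4$, which forces risk at least $k/(16m)$.

Taking $T$ to be a large multiple of $k$ gives any fixed risk with $m=O(k)$ and $\varepsilon=e^{-O(k\log d)}$. At $\varepsilon=e^{-o(k)}$, Theorem VI.1 requires $m=\Omega(\sqrt{kd})$ for the same task.

## VII. CONCLUSION

We determined the minimax error of recovery from randomly sampled coefficients with a learned diffusion prior. It is set by the strongest Gaussian channel that the measurements can simulate, which carries much less information than the measurements themselves. Consequently, $L^2$ score accuracy alone cannot justify the rates of posterior sampling for inpainting or Fourier imaging.

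The lower bound is a worst-case statement about oracle access, and its denoiser is discontinuous. It does not assert that a particular trained network fails, and it does not cover methods that inspect the weights or retrain on the measurement process. Two remaining questions are the sharp constant under measurement noise and the factor $\log d$ between the two accuracy regimes.

## REFERENCES

[1] A. Jalal, S. Karmalkar, A. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," ICML, 2021.

[2] B. Adcock and N. Huang, "How many measurements are enough? Bayesian recovery in inverse problems with general distributions," NeurIPS, 2025.

[3] J. Rowbottom, N. Huang, C.-B. Schönlieb, and B. Adcock, "Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions," arXiv:2605.06861.

[4] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," ICML, 2024.

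[5] Z. Xun, S. Gupta, and E. Price, "Posterior sampling by combining diffusion models with annealed Langevin dynamics," NeurIPS, 2025.

[6] I. Lee, X. Xu, and Y. Chi, "Diffusion models are provably efficient priors for sparse recovery," arXiv:2611.24602.

[7] D. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," IEEE Trans. Inf. Theory, 2013.

[8] C. Metzler, A. Maleki, and R. Baraniuk, "From denoising to compressed sensing," IEEE Trans. Inf. Theory, 2016.

[9] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," Inf. Inference, 2020.

[10] C. Millard, A. Hess, B. Mailhé, and J. Tanner, "Approximate message passing with a colored aliasing model for variable density Fourier sampled images," IEEE Open J. Signal Process., 2020.

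[11] C. Metzler and G. Wetzstein, "D-VDAMP: Denoising-based approximate message passing for compressive MRI," ICASSP, 2021.

[12] Z. Xun and E. Price, "Query lower bounds for diffusion sampling," arXiv:2604.10857.

[13] T. S. Han and S. Verdú, "Approximation theory of output statistics," IEEE Trans. Inf. Theory, 1993.

[14] A. Makur and J. Singh, "Doeblin coefficients and related measures," IEEE Trans. Inf. Theory, 2024.

[15] Y. Bengio, N. Léonard, and A. Courville, "Estimating or propagating gradients through stochastic neurons for conditional computation," arXiv:1308.3432.

[16] Y. Ichikawa, S. Kashiwamura, and A. Sakata, "High-dimensional learning dynamics of quantized models with straight-through estimator," arXiv:2510.10693.

[17] J. Kivinen and M. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," Inf. Comput., 1997.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," IEEE Trans. Inf. Theory, 2005.

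## APPENDIX I. USEFUL LEMMAS

**Lemma A.1.** If $\mu\in\mathcal P(k,\Delta)$, then
$$\operatorname{mmse}(\theta):=\mathbb E\|x-D_\theta(z_\theta)\|^2\le\Delta d+2k/\theta.$$

*Proof.* The identity of [18] states that $I(x;z_\theta)=\frac12\int_0^\theta\operatorname{mmse}(s)\,ds$. The integrand is nonincreasing, so $\operatorname{mmse}(\theta)\le2I(x;z_\theta)/\theta$. Applied conditionally on $U$, the identity gives $I(x;z_\theta\mid U)\le\theta\Delta d/2$. Since $U-x-z_\theta$ is a Markov chain,
$$I(x;z_\theta)=I(U;z_\theta)+I(x;z_\theta\mid U)\le k+\theta\Delta d/2.\qquad∎$$

**Lemma A.2.** For all $b,w\in\mathbb R^d$,
$$\|D_\theta(b+w)-\psi(w)\|_B\le\sqrt d\,\|b\|+\theta d/2.$$

*Proof.* Let $u(x)=\langle b,x\rangle-\theta\|x\|^2/2$. Under the law proportional to $e^{\langle w,x\rangle+su(x)}\mu(dx)$, the derivative in $s$ of the mean of $x_i/B_i$ is $\operatorname{Cov}(x_i/B_i,u)$. Its absolute value is at most $\sup_\Omega|u|$. Integrate over $s\in[0,1]$. ∎

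**Lemma A.3.** Let $l_0,\dots,l_J$ be the Lagrange polynomials for the nodes $j\rho/J$, $0\le j\le J$. For complex $|t|\le\rho$, we have $\sum_j|l_j(t)|\le11^J$.

*Proof.* Each factor in the numerator of $l_j$ has modulus at most $2\rho$. Hence $|l_j(t)|\le(2J)^J/(j!(J-j)!)$, and the sum is at most $(4J)^J/J!\le(4e)^J$. ∎

## APPENDIX II. PROOF OF RECOVERY WITH ONE CALL

Since $|t-\sqrt\theta x_i|\le|t|+a_i$, both functions in (1) are nonnegative. They integrate to one because $\int\phi(|t|+a_i)\,dt=1-p(a_i)$.

Condition on $x$ and average over the retained set. The $t_i$ are then independent, and $t_i$ has density $\phi(t-\sqrt\theta x_i)$. Thus $(x,z)$ has the law of $(x,z_\theta)$. Orthogonality of conditional expectation gives
$$\mathbb E\|\hat D_\theta(z)-x\|^2=\operatorname{mmse}(\theta)+\mathbb E\|\hat D_\theta(z)-D_\theta(z)\|^2,$$
and Lemma A.1 proves the risk bound.

The two densities can be sampled by rejection from $\mathcal N(\sqrt\theta x_i,1)$ and $\mathcal N(0,1)$, with acceptance probabilities $p(a_i)$ and $1-p(a_i)$. The expected number of proposals is two per coordinate. ∎

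## APPENDIX III. PROOF OF THE LOWER BOUND

Cauchy–Schwarz gives $h^2\le4k|A|/\pi$, so $k\ge\pi\ell/4$. Therefore
$$\max\{e^{-\gamma^2\ell/2},\ e^{-\gamma^2k/16},\ e^{-\gamma k/4}\}\le\delta.\tag{4}$$
In the first two subsections all vectors are restricted to $A$. Every point of $\mathcal Q$ has squared norm $\Sigma$.

### A. Accuracy at Low Noise.

Let $\theta>\theta_0$ and fix any codebook. Let $f(z)$ be the posterior mass of the codewords that fail (2). Removing them moves the posterior mean by at most $2\sqrt\Sigma f(z)$, and this bound also holds when $f(z)=1$. Hence
$$\mathbb E\|\hat D_\theta-D_\theta\|^2\le4\Sigma\,\mathbb Ef(z_\theta)=4\Sigma\,\mathbb P[x_A\text{ fails at }z_\theta].$$

For the true codeword, the terms in (2) are independent signs with means $p(\sqrt\theta B_i)$. By monotonicity and concavity of $p$, these means sum to at least $(1-\gamma)h$. Hoeffding's inequality and (4) bound the failure probability by $\delta$.

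Failure also requires at least one sign disagreement. This has probability at most $\sum_i\Phi(-\sqrt\theta B_i)\le d\,e^{-\theta/(2d^2)}$. Taking the geometric mean of the two bounds yields
$$(1+\theta^2)\,\mathbb E\|\hat D_\theta-D_\theta\|^2\le4d^{3/2}\sqrt\delta\,(1+\theta^2)e^{-\theta/(4d^2)}\le Cd^6\sqrt\delta.\tag{5}$$

### B. Accuracy at High Noise.

Let $\mathbb E_0$ denote expectation under the null model $z_\theta=\theta c^\ast+W_\theta$, where $c^\ast$ is uniform on $\mathcal Q$ and $W$ is an independent Brownian motion. Its exact denoiser is $D^0$. For $c\in\mathcal Q$, define
$$L_\theta(c)=|\mathcal Q|\,\mathbb P_0[c^\ast=c\mid z_\theta].$$
This is the likelihood ratio of $\mathcal N(\theta c,\theta I)$ to the null law. It is a martingale in $\theta$, because $z_\theta$ is a sufficient statistic for the path up to time $\theta$.

Write $\tilde c=(c,\sqrt\Sigma)$ and $\bar L_\theta=K^{-1}\sum_jL_\theta(c_j)$, and set
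$$V_\theta=\frac1K\sum_jL_\theta(c_j)\tilde c_j-\frac1{|\mathcal Q|}\sum_{c\in\mathcal Q}L_\theta(c)\tilde c=\Big(\bar L_\theta D_\theta-D^0,\ \sqrt\Sigma(\bar L_\theta-1)\Big).$$
For a fixed codebook, $V_\theta$ is a martingale. Since $\|D^0\|\le\sqrt\Sigma$, we have $\bar L_\theta\|D_\theta-D^0\|\le\sqrt2\|V_\theta\|$. The training law has density $\bar L_\theta$ relative to the null law. Thus, for all $\theta\le\theta_0$,
$$\mathbb E\|D_\theta-D^0\|^2\le2\sqrt\Sigma\;\mathbb E_0\big[\bar L_\theta\|D_\theta-D^0\|\big]\le2\sqrt{2\Sigma}\;\mathbb E_0\|V_{\theta_0}\|.\tag{6}$$

We now average the right-hand side over the codebook. Put $L=L_{\theta_0}(c_1)$ and $M=e^{(1-\gamma/2)k}$. Given $z$, the vector $V_{\theta_0}$ is a centered average of $K$ independent copies of $L\tilde c_1$, and $L$ has mean one. Split each copy according to whether $L\le M$. Bounding the first part by its variance and the second by its first moment gives
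$$\mathbb E_{c_1,\dots,c_K}\mathbb E_0\|V_{\theta_0}\|\le\sqrt{2\Sigma}\Big(\sqrt{M/K}+2\,\mathbb E_{c_1}\mathbb E_0[L\mathbf 1_{L>M}]\Big).\tag{7}$$

The last expectation is the probability that $L>M$ when $z\sim\mathcal N(\theta_0c_1,\theta_0I)$. Let $\nu_c$ be the density of $\mathcal N(\theta_0c,\theta_0I)$, and let $\bar\nu$ be the null density. Then
$$\log L=\log(\nu_{c_1}/\nu_0)+\log(\nu_0/\bar\nu).$$
The first term is Gaussian with mean $(1-\gamma)^2k$ and variance at most $2k$. It exceeds its mean by $\gamma k/2$ with probability at most $e^{-\gamma^2k/16}$. The marginal density of $z$ is $\bar\nu$, so by Markov's inequality the second term exceeds $\gamma k/2$ with probability at most $e^{-\gamma k/2}$. Since $(1-\gamma)^2+\gamma\le1-\gamma/2$, the probability that $L>M$ is at most $2\delta$.

Also $\sqrt{M/K}\le\sqrt2\,\delta$ by (4), so (7) is at most $8\sqrt\Sigma\,\delta$. By Markov's inequality, $\mathbb E_0\|V_{\theta_0}\|\le8\sqrt{\Sigma\delta}$ with probability at least $1-\sqrt\delta$ over the codebook. On this event, (6) is at most $23d\sqrt\delta$ for every $\theta\le\theta_0$. Together with $\theta_0\le2d$ and (5), this proves Proposition V.1. ∎

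### C. Proof of Proposition V.2.

Take $x_A=c_1$ and run the estimator with $\hat D^-$. Condition on $c_2,\dots,c_K$, the randomness of the estimator and the design, and all values read. This fixes $S^-$, all queries, and the output.

Each decision to read a coordinate depends on $x$ only through values already read. Therefore the coordinates in $(A\cup A')\setminus S^-$ remain independent and uniform on $\{\pm B_i\}$. The conditional risk of this run is at least $d^{-1}\sum_{i\in(A\cup A')\setminus S^-}B_i^2$.

Suppose $|S^-\cap A|\le(1-3\gamma)h$. For $c_1$ to pass at a given query, the unread coordinates must contribute at least $\gamma h$ to (2). By Hoeffding's inequality and (4), this has conditional probability at most $\delta$.

If $c_1$ fails at every query of this run, then $\hat D$ and $\hat D^-$ agree at those queries. By induction over the calls, the run with $\hat D$ is then identical. The two runs thus differ with probability at most
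$$N\delta+\mathbb P[|S^-\cap A|>(1-3\gamma)h].$$

The loss is at most $4$, so the risk averaged over codebooks is at least the claimed bound without its $\sqrt\delta$ term. By Proposition V.1, codebooks with an inaccurate oracle contribute at most $4\sqrt\delta$ to this average. The remaining contribution is at most the worst-case risk. ∎

## APPENDIX IV. PROOF OF THE MEASUREMENT LIMITS

### A. Proof of Theorem VI.1.

Let $q=m/d$. For the upper bound, use the better of the zero estimator and Theorem IV.1 with $\theta=\pi q^2/2$. The term $\varepsilon^2/d$ is negligible because $kd/m^2\ge k/d\gg1/d$.

For the lower bound, fix $\gamma\in(0,1/5)$ and choose $A,A'$ of sizes
$$n=\min\Big\{d,\Big\lfloor(1-5\gamma)^2\frac{4k}{\pi q^2}\Big\rfloor\Big\},\qquad n'=\min\{\lfloor\Delta d\rfloor,\,d-n\}.$$
Since $q\to0$ and $k\ll d$, we have $k/n\to0$. It follows that
$$h=n\,p\big(\sqrt{2k/n}\big)\sim\sqrt{4kn/\pi},\qquad\ell\sim4k/\pi.$$
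Because $k\gg\log d$ and $\varepsilon\ge e^{-o(k)}$, the condition $\varepsilon^2\ge Cd^6\sqrt\delta$ holds for large $d$.

For large $d$ we also have $qn\le(1-5\gamma)\sqrt{4kn/\pi}\le(1-4\gamma)h$. Here $S^-=S$, so Hoeffding's inequality gives
$$\mathbb P[|S^-\cap A|>(1-3\gamma)h]\le e^{-2\gamma^2\ell}.$$
All error terms in Proposition V.2 are therefore $e^{-\Omega(k)}=o(1/d)$. Hence
$$\mathcal R^\ast\ge(1-q)\frac{n+n'}d-o(1/d)\ge\big((1-5\gamma)^2-o(1)\big)\min\Big\{1,\Delta+\frac{4kd}{\pi m^2}\Big\}.$$
Let $\gamma\to0$. ∎

### B. Proof of Theorem VI.2.

For (a), apply Theorem IV.1 with $\theta=2\alpha^2k/d$. Concavity gives $p(\alpha a)\le\alpha p(a)$, so $\sum_iq_i\le\alpha m_c$.

For (b), choose $\gamma\in(0,1/5)$ such that $m\le(1-3\gamma)m_c$ for large $d$. Apply Proposition V.2 with $A=[d]$ and $A'=\emptyset$, so that $h=m_c$. The budget makes the probability term zero. The hypotheses on $\ell$ give $N\delta+\sqrt\delta\to0$ and, for large $d$, $\varepsilon^2\ge Cd^6\sqrt\delta$. ∎

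## APPENDIX V. PROOF OF RECOVERY AT HIGH ACCURACY

### A. Straight-Through Iteration.

**Lemma A.4.** Suppose that each $\hat x^t\in\Omega$ in (3) is computed from $w^t$ and fresh randomness, with $\mathbb E\|\hat x^t-\psi(w^t)\|_B\le1/T$. Then the averaged output has risk at most $4\Delta+(4k+8)/T$.

*Proof.* Let $\bar x=\mathbb E[x\mid U]$. With $i=i_t$, put
$$r_t=\frac{x_i-\hat x_i^t}{B_i},\qquad u_t=\frac{x_i-\bar x_i}{B_i},\qquad v_t=\frac{\hat x^t_i-\psi_i(w^t)}{B_i}.$$
Hoeffding's lemma for a variable in $[-1,1]$ gives
$$\Lambda(w^{t+1})-\Lambda(w^t)\le r_t\psi_i(w^t)/B_i+r_t^2/2.$$
Let $\mu_U$ be the law of $x$ given $U$. The Gibbs variational inequality gives
$$\Lambda(w^{T+1})\ge\langle w^{T+1},\bar x\rangle-\mathrm{KL}(\mu_U\|\mu).$$
Since $\Lambda(0)=0$, combining these bounds yields
$$\mathrm{KL}(\mu_U\|\mu)\ge\sum_t\Big[r_t(r_t-u_t+v_t)-\frac{r_t^2}2\Big]\ge\sum_t\Big[\frac{r_t^2}4-u_t^2-2|v_t|\Big],$$
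where we used $r_tu_t\le r_t^2/4+u_t^2$ and $|r_t|\le2$.

The left-hand side has mean $I(x;U)\le k$. The law of $i_t$ gives $\mathbb Er_t^2=\mathbb E\|x-\hat x^t\|^2/d$ and $\mathbb Eu_t^2\le\Delta$. Thus $\sum_t\mathbb Er_t^2\le4k+4T\Delta+8$, and convexity of the loss finishes the proof. ∎

### B. Extrapolation of the Denoiser.

**Lemma A.5.** Let $d$ be sufficiently large, $2T\le d$, and $\varepsilon\le d^{-140T}$. Given $w$ with $\sum_iB_i|w_i|\le2T$, one can use $40T+1$ calls to compute $\hat x\in\Omega$ with $\mathbb E\|\hat x-\psi(w)\|_B\le1/T$.

*Proof.* Set $\theta=d^{-6}$, $\rho=d^{-5}$, $R=20T$, and $J=2R$. Draw $b\sim\mathcal N(0,\theta I_d)$ and query $\hat D_\theta(b+t_jw)$ at $t_j=j\rho/J$ for $0\le j\le J$.

*Accuracy of the queries.* We have $\|w\|\le d^2$, so $\|t_jw-\theta x\|\le2\sqrt\theta$ for every $x\in\Omega$. Let $Q_j$ be the density of the $j$th query and $P_\theta$ the training density. Convexity of $s\mapsto1/s$ gives
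$$\int Q_j^2/P_\theta\le\int e^{\|t_jw-\theta x\|^2/\theta}\mu(dx)\le e^4.$$
By Cauchy–Schwarz, each answer has expected Euclidean error at most $e^2\varepsilon\le8d^{-7R}$. Since $\|\cdot\|_B\le d\|\cdot\|$, all answers have $\|\cdot\|_B$-error at most $d^{-6R}$, except with probability at most $8(J+1)d^{1-R}\le d^{-2}$. Assume that this event holds.

*Interpolation.* Let $\mu'$ be the posterior given $z_\theta=b$, and define
$$Z(t)=\int e^{t\langle w,x\rangle}\mu'(dx),\qquad H(t)=\int x\,e^{t\langle w,x\rangle}\mu'(dx),\qquad f=H/Z.$$
For real $t$, we have $f(t)=D_\theta(b+tw)$. For complex $|t|\le1/(2d)$, the exponent has modulus at most $1/2$. There $f$ is analytic and
$$\|f\|_B\le\frac{e^{1/2}}{2-e^{1/2}}\le5.$$
By Cauchy's estimates, its degree-$J$ Taylor polynomial approximates it within $(2d^{-4})^J$ on $|t|\le\rho$. Let $P$ be the polynomial of degree at most $J$ that interpolates the answers. Lemma A.3 gives, on this disc,
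$$\|P-f\|_B\le11^J\big(d^{-6R}+2(2d^{-4})^J\big)\le d^{-11R/2}.$$

*Extrapolation.* Define $\tilde Z(t)=\exp\int_0^t\langle w,P(s)\rangle\,ds$ and $\tilde H=\tilde ZP$. Since $Z(0)=1$ and $Z'/Z=\langle w,f\rangle$, these functions are within $Cd^{-11R/2}$ of $Z$ and $H$ on $|t|\le\rho$.

Compute their degree-$R$ Taylor polynomials at zero by power-series arithmetic, and evaluate them at $t=1$. By Cauchy's estimates, the results differ from the corresponding values for $Z$ and $H$ by at most
$$Cd^{-11R/2}\rho^{-R}=Cd^{-R/2}\le e^{-20T}.$$
Because $|\langle w,x\rangle|\le2T$, the Taylor tails of $Z$ and $H$ at $t=1$ are at most
$$\sum_{j>R}\frac{(2T)^j}{j!}\le\sum_{j>R}(e/10)^j\le e^{-20T}.$$

We thus know $Z(1)$ and $H(1)$ within $2e^{-20T}$. Since $Z(1)\ge e^{-2T}$ and $\|f(1)\|_B\le1$, the ratio of the two estimates is within $5e^{-18T}$ of $f(1)$. Output this ratio clipped to $\Omega$, or zero if it is undefined.

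Lemma A.2 gives $\mathbb E\|f(1)-\psi(w)\|_B\le2d^{-2}$, and the exceptional event contributes at most $2d^{-2}$. The total error is at most $5e^{-18T}+4d^{-2}\le1/T$. ∎

### C. Proof of Theorem VI.3.

Thin $S$ so that $q_i=1-e^{-mB_i^2/d}$. It then has the law of $\{i_1,\dots,i_M\}$, where $M$ is Poisson with mean $m$ and independent of the indices in (3). The estimator can generate this sequence from $S$. It gives each $i\in S$ a Poisson multiplicity with parameter $mB_i^2/d$, conditioned to be positive, and shuffles the resulting list.

If $M<T$, output zero. This adds at most $\mathbb P[M\le m/2]\le e^{-m/8}\le2/T$ to the risk.

Otherwise, run (3) for $T$ steps. Each step increases $\sum_iB_i|w_i|$ by at most $2$. Lemma A.5, applied with a fresh $b$ at each step, therefore provides the estimates required by Lemma A.4. The total risk is at most $4\Delta+(4k+10)/T$, and the number of calls is $T(40T+1)$. ∎
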